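# Generalizing trial evidence with a penalized propensity score: Convexity is necessary and sufficient for no loss of efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The propensity score in a randomized trial is known. Replacing it by a maximum likelihood estimate nevertheless never increases the asymptotic variance of weighting, regression or doubly robust estimators of a population average treatment effect. Rich propensity models are hard to fit in trials of ordinary size, which makes penalization attractive. We determine which penalties preserve the guarantee. Within a class that contains the penalties in common use, exactly the convex ones do. With a convex penalty, the limiting absolute error is stochastically no larger than with the known propensity score, whether or not the sampling score and outcome models are correct. With any nonconvex penalty, however mild, the worst-case variance is inflated by a factor of exact order $q$, the number of candidate covariates. This happens although the propensity model is correct and its fit never uses the outcomes. For standardized covariates, the lasso is the only nonzero folded concave penalty that keeps the guarantee. The stronger property that further covariates never hurt holds only without a penalty. For normal covariates, we extend the guarantee for convex penalties to arbitrarily many candidates.

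## 1 Introduction

### 1.1 Estimating a Known Propensity Score in the ACTG Studies

Li, Buchanan and Cole (2021) generalized two AIDS Clinical Trials Group (ACTG) studies to populations represented by separate cohorts. They used two inverse probability of sampling weighted (IPSW) estimators, a regression estimator and two doubly robust estimators. For all five they proved two efficiency results. Estimating the known treatment propensity score by maximum likelihood does not increase the asymptotic variance, and neither does enlarging the propensity model.

These results favor large models, which trials cannot always support. Among the 255 women analyzed in ACTG A5202, six interactions had to be removed from the propensity model because of sparse cells, and the authors warned about overfitting in small trials. The usual remedy is a penalized likelihood. It seems innocuous here, since every working model contains the true propensity score, the penalty shrinks toward the true coefficients, and outcomes play no part in the fit.

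We show that the answer depends on whether the penalty is convex. Let $\mathcal V_q(\rho)$ be the largest possible ratio of the asymptotic variance with $q$ penalized covariates to the asymptotic variance without them, when the penalty is $\rho$. Our main result is

$$
\mathcal V_q(\rho)=1\ \text{ for all } q\ \text{ if }\rho\text{ is convex},\qquad
\mathcal V_q(\rho)\asymp q\ \text{ as } q\to\infty\ \text{ otherwise}. \tag{1.1}
$$

No penalty in our class has a bounded loss that is not zero. Table 1 summarizes what remains of the two efficiency results.

**Table 1.** Guarantees that hold for all covariate and outcome distributions.

| Penalty | Candidates never hurt, relative to using none | More candidates never hurt, relative to fewer | Reference |
|---|---|---|---|
| None | Yes | Yes | Li et al. (2021) |
| Convex and nonzero (lasso, ridge, elastic net) | Yes | No | Propositions 1, 4, 5 |
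| Nonconvex (SCAD, MCP, nonconvex bridge, $\ell_0$) | No, loss of order $q$ | No | Propositions 2, 3 |

### 1.2 Related Literature on Estimated Propensity Scores

The benefit of estimating a known nuisance parameter was studied by Pierce (1982), Rosenbaum (1987), Robins, Mark and Newey (1992), Hirano, Imbens and Ridder (2003), Henmi and Eguchi (2004) and Hitomi, Nishiyama and Okui (2008). Shen, Li and Li (2014) and Williamson, Forbes and White (2014) applied it to trials. Su, Mou, Ding and Wainwright (2023) treated unpenalized logistic models of growing dimension. These arguments express the estimated-weight estimator as a residual from a linear projection. A penalized fit is not a projection, and its limit is generally not normal (Knight and Fu, 2000).

Data-driven adjustment has mainly been studied through balance tests (Permutt, 1990; Mutz, Pemantle and Pham, 2019). Zhao and Ding (2023) analyzed adjustment for all covariates or none after a global test, and left variable selection open. Fisher (2020) showed that blinding the outcomes need not prevent bias from choosing an adjustment covariate. Berk et al. (2013) and Bachoc, Blanchard and Neuvial (2018) bounded the effect of arbitrary model selection on $t$-statistics, which can be of order $\sqrt q$. Their maximum is over all selection rules, whereas (1.1) concerns each fixed penalty.

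Leeb and Pötscher (2008) and Janson, Fithian and Hastie (2015) exhibited unbounded risk or degrees of freedom for sparse and nonconvex fits at unfavorable nonzero parameter values. Here the true coefficients are exactly zero.

The sufficiency half of (1.1) combines two classical facts: convex penalized fits are nonexpansive (Moreau, 1965), and Lipschitz functions of normal vectors concentrate. Bellec and Zhang (2021), among others, use this combination in regression. The necessity half is the main contribution. It borrows the idea of spontaneous symmetry breaking from the Curie–Weiss model (Ellis, 1985). To our knowledge, the characterization is new.

## 2 Notation and Assumptions

We use the non-nested design of Li et al. (2021). The target population consists of $N$ independent and identically distributed individuals. Let $S=1$ indicate the $n$ trial participants, and let $D=1$ indicate membership of the trial or the cohort. Baseline covariates are denoted by $Z$. In the trial we also observe the treatment $X\in\{0,1\}$ and the outcome $Y=XY^1+(1-X)Y^0$. The population average treatment effect (PATE) is $\Delta=\mathbb E(Y^1-Y^0)$.

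**Assumption 1 (Randomization).** $\mathbb P(S=1)>0$, and $\mathbb P(X=1\mid S=1,Z,Y^0,Y^1)=r$ for a known $r\in(0,1)$.

Each estimator below converges to some value $\Delta^*$. This value is $\Delta$ when trial participation is ignorable and the relevant working model is correct. Our efficiency comparisons do not need these conditions.

## 3 Estimating the Population Average Treatment Effect

### 3.1 Preliminaries

Given fitted propensity scores $\widehat e_i$, each of the five estimators has the form $\widehat\Delta=\omega^T\widehat\theta$ for a fixed vector $\omega$. Here $\widehat\theta$ solves $\sum_i\Psi_i(\theta,\widehat e_i)=0$, with

$$
\Psi(\theta,e)=g(D,S,Z;\theta)+\frac{SX}{e}\,g_1(Z,Y;\theta)+\frac{S(1-X)}{1-e}\,g_0(Z,Y;\theta). \tag{3.1}
$$

The vector $\theta$ collects the weighted means, the coefficients of the sampling score and outcome models, and the cohort sampling fraction. For example, the normalized IPSW estimator has the entry $(Y-\mu_1)/w(Z;\gamma)$ in $g_1$, where $w$ is the sampling score. Our results apply to any estimator of the form (3.1).

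**Assumption 2 (Regularity).** $\mathbb E\Psi(\theta^*,r)=0$ and $\mathbb E\|\Psi(\theta^*,r)\|^2<\infty$. Near $\theta^*$ and the true propensity coefficients, $\Psi$ is continuously differentiable in both, and its derivative has an integrable envelope. The matrix $A=\mathbb E\,\partial\Psi(\theta^*,r)/\partial\theta^T$ is nonsingular, the propensity covariates have finite second moments, and $\widehat\theta$ is a consistent root.

### 3.2 Penalized Propensity Scores

The working model is $\operatorname{logit}e=W_0^T\beta_0+W^T\beta$. The *base* covariates $W_0$ are prespecified, linearly independent and include an intercept. The vector $W$ holds $q$ *candidates*. Both are components of $Z$.

With $\ell$ the logistic log-likelihood in the trial and $\nu=\{nr(1-r)\}^{1/2}$, we maximize

$$
\ell(\beta_0,\beta)-\operatorname{pen}(\nu\beta), \tag{3.2}
$$

exactly or to within $o_p(1)$. The function $\operatorname{pen}$ is finite, nonnegative, even and zero at the origin. On the scale $t=\nu\beta$ it neither vanishes nor overwhelms the likelihood as $N\to\infty$. A *coordinatewise* penalty has the form $\operatorname{pen}(t)=\sum_j\rho(t_j)$.

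**Assumption 3 (Penalty Class).** The function $\rho$ is even, vanishes at zero, and is nondecreasing and continuous on $(0,\infty)$. For some $p\ge0$ and $\lambda\in(0,\infty)$, $\rho(u)/u^p\to\lambda$ as $u\downarrow0$.

This class includes the lasso, ridge, elastic net, bridge and logarithmic penalties, SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). The case $p=0$ includes $\lambda 1(u\ne0)$, which gives the Akaike criterion when $\lambda=1$.

Because $\beta_0$ is unpenalized, we may replace $W$ by its residual on $W_0$ in the trial population. We then write

$$
W=V^TU,\qquad \mathbb E(UU^T\mid S=1)=I_d,
$$

where $V$ is a $d\times q$ matrix of full row rank. The covariance matrix of the candidates is $\Sigma=V^TV$.

Let $\widehat\Delta_0$ be the estimator that uses the base model alone, and let $\tau_0^2>0$ be its asymptotic variance. By Proposition 1 of Li et al. (2021), $\tau_0^2$ is at most the variance obtained with the known propensity score. We study the standardized error

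$$
T_N=N^{1/2}(\widehat\Delta-\Delta^*)/\tau_0 .
$$

## 4 Large-Sample Properties and Efficiency Considerations

Assumptions 1 and 2 hold throughout. Except in Section 4.5, $q$ is fixed as $N\to\infty$. Proofs are in the Appendices.

### 4.1 Large-Sample Distribution of $\widehat\Delta$

For $g\in\mathbb R^d$, define

$$
Q(t;g)=\tfrac12\|g-Vt\|^2+\operatorname{pen}(t),\qquad M(g)=\inf_tQ(t;g),\qquad F(g)=\tfrac12\|g\|^2-M(g). \tag{4.1}
$$

The function $F$ is a finite supremum of affine functions. It is therefore convex and differentiable almost everywhere, and we put $\delta=\nabla F$. Appendix 1 shows that $\delta(g)$ is the fitted value $Vt$ in the penalized least squares problem (4.1).

**Lemma 1.** (i) *There is a vector $b$ with $\|b\|\le1$, not depending on the penalty, such that $T_N$ converges in distribution to*

$$
L=\sigma\varepsilon+b^T\{G-\delta(G)\},\qquad \sigma^2=1-\|b\|^2, \tag{4.2}
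$$

*where $(\varepsilon,G)\sim N(0,I_{1+d})$.*

(ii) *Every pair $(V,b)$ with $\|b\|\le1$ occurs for some data distribution, for all five estimators at once, with $W_0=1$ and $\Delta^*=\Delta$. For that distribution, $\tau_0^2$ equals the variance with the known propensity score.*

Here $G$ is the chance imbalance in $U$, and $G-\delta(G)$ is the imbalance left after weighting. The limit $L$ is symmetric about zero. Ignoring the candidates gives $\mathbb V(L)=1$, and fitting them without a penalty gives $\mathbb V(L)=\sigma^2$. Thus $\|b\|^2$ is the fraction of variance that the candidates can remove. The quantity $\mathcal V_q(\rho)$ in (1.1) is the supremum of $\mathbb V(L)$ over $V$ and $b$.

### 4.2 Convex Penalties

**Proposition 1.** *Suppose that $\operatorname{pen}(t)+\tfrac14t^T\Sigma t$ is convex, which holds for every $\Sigma$ if $\operatorname{pen}$ is convex. Then*

$$
\mathbb P(|L|>z)\le2\{1-\Phi(z)\}\quad\text{for all }z\ge0, \tag{4.3}
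$$

$$
\mathbb V(L)\le\sigma^2+\mathbb E\|\{I-\nabla\delta(G)\}b\|^2\le1. \tag{4.4}
$$

*If $\operatorname{pen}$ is convex and $b\ne0$, then $\mathbb V(L)<1$.*

By (4.3), the penalized estimator is at least as good as $\widehat\Delta_0$ under every loss that increases with the absolute error. An interval centered at $\widehat\Delta$ with the base model's standard error also has at least nominal asymptotic coverage. The penalty need not be coordinatewise, so the group lasso is covered.

For the lasso with nonsingular $\Sigma$, $\nabla\delta$ is almost everywhere the projection onto the selected columns of $V$ (Tibshirani and Taylor, 2012). The middle term of (4.4) is then the average of the variances that the selected models would have had if they had been prespecified.

### 4.3 Nonconvex Penalties

**Proposition 2.** *Let $\rho$ satisfy Assumption 3. If $\rho$ is convex, then $\mathcal V_q(\rho)=1$ for every $q$. If $\rho$ is not convex, there are a constant $c>0$, matrices $V_q$ with $q$ columns and unit vectors $u_q$ such that*

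$$
\mathbb P\big[\,|u_q^T\{G-\delta(G)\}|\ge c\sqrt q\,\big]\to1\qquad(q\to\infty). \tag{4.5}
$$

*Consequently $c^2q/2\le\mathcal V_q(\rho)\le q$ for all large $q$. If $p>0$, the matrices $\Sigma$ can be taken nonsingular.*

Take $b=Ru_q$ for any fixed $R\in(0,1]$. Then the error is of order $\sqrt q$ base standard errors with probability tending to one. Every interval centered at $\widehat\Delta$ whose width is a bounded multiple of the base standard error has coverage tending to zero.

The proof turns on a single inequality. If the penalty is convex, then $M$ is convex and even, so $\mathbb EM(G-v)\ge\mathbb EM(G)$ for every $v$. Call a matrix $V$ *unstable* if

$$
\mathbb EM(G-v)<\mathbb EM(G)\quad\text{for some }v. \tag{4.6}
$$

We show that every nonconvex $\rho$ has an unstable matrix. We then take many independent copies of it and add one prognostic candidate that supplies the shift $v$ to all copies at once. The fit gives this candidate a large coefficient, so the weights create an imbalance that randomization did not.

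Proposition 2 lets the candidates have any scale, or equivalently their own tuning constants. For folded concave penalties this freedom is unnecessary.

**Proposition 3.** *Let $\rho$ be even, zero at the origin, and nondecreasing and concave on $[0,\infty)$. If $\rho$ is not a multiple of $|u|$, then (4.5) holds with candidates of unit variance.*

The candidates in this construction are linearly dependent, as in an overcomplete dictionary. Propositions 1 and 3 show that, even for standardized covariates, the lasso is the only nonzero folded concave penalty that never hurts.

### 4.4 Enlarging the Set of Candidates

The second result of Li et al. (2021) does not survive penalization, even convex penalization.

**Proposition 4.** *For every $\rho$ satisfying Assumption 3, there are nested sets of candidates for which the larger set gives the larger asymptotic variance. If $\rho$ is convex, sets of sizes two and three suffice, and the ratio of the two variances can be arbitrarily large.*

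For convex $\rho$, both variances still lie below that of the base model.

### 4.5 More Candidates than Participants

The bound (4.3) does not involve $q$. For normal candidates it remains valid when $q$ grows at any rate, provided the penalty controls the effective size of the fit.

**Proposition 5.** *Let $W_0=1$. Suppose that, given $S=1$, the baseline data contain an infinite sequence $U$ of independent standard normal variables. At sample size $N$, let the candidates be any finite set of linear combinations of finitely many of them, and let $\operatorname{pen}_N$ be convex. Suppose that $g_0$, $g_1$ and their derivatives in $\theta$ are bounded near $\theta^*$. If the function $F_N$ in (4.1) satisfies*

$$
\mathbb EF_N(\kappa G)=o(N^{1/3})\quad\text{for some fixed }\kappa>1, \tag{4.7}
$$

*then $\limsup_N\mathbb P(|T_N|>z)\le2\{1-\Phi(z)\}$ for every $z>0$.*

No sparsity or model for the outcome is assumed. For the ridge penalty $\lambda\|t\|^2/2$, condition (4.7) says that $\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}=o(N^{1/3})$. For the lasso with standardized candidates and $\Sigma\succeq c_0I$,

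$$
\mathbb EF_N(\kappa G)\le\kappa^2q\exp\{-\lambda^2/(2\kappa^2)\}/(2c_0).
$$

When $q>N^{1/4}$, it therefore suffices that $\lambda\ge\kappa\{2\log(q/N^{1/4})\}^{1/2}$.

## 5 Implications for ACTG 320 and ACTG A5202

We have not reanalyzed the trial data, but the results suggest a specific analysis. Place the main effects in $W_0$ and all pairwise interactions in $W$, with a prespecified lasso or ridge penalty. Sparse interaction cells then need not be removed by hand, because the penalty keeps their coefficients finite. By Proposition 1, each of the five estimators is asymptotically at least as precise as its main-effects version, even if the sampling score and outcome models are wrong.

The gain can also be reflected in the interval. Suppose that $\Sigma$ is nonsingular and $\sigma>0$. Insert consistent estimates of $(V,b)$ into (4.2), simulate the $1-\alpha$ quantile $\widehat z$ of $|L|$, and report $\widehat\Delta\pm\widehat z\,\widehat\tau_0/\sqrt N$ for a consistent $\widehat\tau_0$. The law of $L$ is continuous in $(V,b)$ and has a positive density, so this interval is asymptotically exact. By (4.3), it is asymptotically no wider than the main-effects interval.

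Proposition 1 also gives a check for nonconvex penalties. With shape parameter $a$, SCAD is safe if the smallest eigenvalue of $\Sigma$ is at least $2/(a-1)$, and MCP is safe if it is at least $2/a$. For SCAD with the usual $a=3.7$, the threshold is about $0.74$.

## 6 Discussion

Neither a correct propensity model nor blindness to the outcomes makes it harmless to estimate a known propensity score. Among coordinatewise penalties in our class, the guarantee holds exactly under convexity, and without it the worst-case loss has the largest possible order. The proofs of Propositions 1–4 use the trial only through Lemma 1. They carry over to other problems in which a correctly specified nuisance likelihood gives the limit (4.2).

Our results have several limitations. First, Propositions 2 and 3 rule out general guarantees, but their covariate distributions are specially constructed and the constant $c$ may be very small. They do not show that large losses are typical. Second, we consider global maximizers with tuning constants fixed in advance, which excludes cross-validation and stepwise searches. Third, we do not know whether every nonconvex penalty, concave or not, fails for standardized candidates. Finally, Proposition 5 requires normal candidates, and its exponent $1/3$ is not claimed to be sharp.

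## Appendix 1: Proof of Lemma 1

*The propensity fit.* Normalize $W_0$ to have identity second moment in the trial. Write the linear predictor as $\operatorname{logit}r+(W_0^Th+U^Tx)/\nu$, where $x=Vt$. Put

$$
(H_N,G_N)=\nu^{-1}\sum_iS_i(X_i-r)(W_{0i},U_i),
$$

which is asymptotically standard normal. Uniformly on bounded sets,

$$
\ell(h,x)-\ell(0,0)=h^TH_N+x^TG_N-\tfrac12\|h\|^2-\tfrac12\|x\|^2+o_p(1).
$$

Since $\ell$ is concave and $\operatorname{pen}\ge0=\operatorname{pen}(0)$, the fitted $(\widehat h,\widehat x)$ is $O_p(1)$. Only values of $t$ with $\|Vt\|\le2\|G_N\|$ matter in the infimum defining $M(G_N)$. Comparing the fit with $(H_N,t)$ for these values gives

$$
\tfrac12\|\widehat h-H_N\|^2+Q(\widehat t;G_N)\le M(G_N)+o_p(1).
$$

Hence $\widehat h=H_N+o_p(1)$, and $\widehat t$ minimizes $Q(\cdot;G_N)$ to within $o_p(1)$.

If $Q(t;g)\le M(g)+\eta$, then $F(g')\ge F(g)+(g'-g)^TVt-\eta$ for all $g'$. Suppose that $g_k\to g$ and that $t_k$ minimizes $Q(\cdot;g_k)$ to within $\eta_k\to0$. Then $Vt_k$ is bounded, and each of its limit points is a subgradient of $F$ at $g$. For almost every $g$, this forces $Vt_k\to\delta(g)$. By Skorokhod representation, $(G_N,\widehat x)$ converges in distribution to $(G,\delta(G))$, jointly with any statistic that converges jointly with $G_N$.

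*The estimator.* By (3.1), the derivative of $\Psi$ with respect to the linear predictor at the truth is

$$
\dot\Psi=-SXg_1\frac{1-r}{r}+S(1-X)g_0\frac{r}{1-r}=-(\Psi-g)\,S(X-r). \tag{A.1}
$$

By randomization, $gS(X-r)$ is uncorrelated with $(W_0,U)$. Put $\varphi=-\omega^TA^{-1}\Psi(\theta^*,r)$ and $\iota^2=\mathbb P(S=1)r(1-r)$. Taylor expansion of the estimating equation gives

$$
N^{1/2}(\widehat\Delta-\Delta^*)=N^{-1/2}\sum_i\varphi_i-c_0^T\widehat h-c_1^T\widehat x+o_p(1), \tag{A.2}
$$

where $(c_0,c_1)=\mathbb E\{\varphi S(X-r)(W_0,U)\}/\iota$. These are the asymptotic covariances of $N^{-1/2}\sum_i\varphi_i$ with $H_N$ and $G_N$.

Let $\xi_N=N^{1/2}(\widehat\Delta_0-\Delta^*)/\tau_0$ and $b=c_1/\tau_0$. Applying (A.2) with $\widehat x=0$ shows that $(\xi_N,G_N)$ converges to $(\sigma\varepsilon+b^TG,G)$. Since $T_N=\xi_N-b^T\widehat x+o_p(1)$, part (i) follows.

For part (ii), let $(U,\zeta)$ be standard normal and set $Y^1=Y^0=b^TU+\sigma\zeta$. Let participation and cohort sampling be independent of $(U,\zeta)$, and use intercept-only sampling score and outcome models. All five estimators then have $\Delta^*=\Delta=0$ and $\varphi=S(X-r)Y/\iota^2$. Thus $c_0=0$, $\tau_0=1/\iota$ and $c_1=b/\iota$. ∎

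## Appendix 2: Proof of Proposition 1

Let $R(x)=\inf\{\operatorname{pen}(t):Vt=x\}$. The function $\widetilde R(x)=R(x)+\|x\|^2/4$ is finite, even and convex, because partial minimization preserves convexity. So $\delta(g)$ is the unique minimizer of $\|x\|^2/4+\widetilde R(x)-g^Tx$. It is odd in $g$ and satisfies $g-\delta(g)/2\in\partial\widetilde R\{\delta(g)\}$.

Write $u=g-g'$ and $y=\delta(g)-\delta(g')$. Monotonicity of subgradients gives $(u-y/2)^Ty\ge0$, and so

$$
\|u-y\|^2=\|u\|^2-2(u-y/2)^Ty\le\|u\|^2.
$$

Since $\sigma^2+\|b\|^2=1$, $L$ is an odd, 1-Lipschitz function of $(\varepsilon,G)$.

The Gaussian isoperimetric inequality (Borell, 1975) states that the closed $z$-neighborhood of a set of standard normal measure at least $1/2$ has measure at least $\Phi(z)$. Applied to $\{L\le0\}$, it gives $\mathbb P(L>z)\le1-\Phi(z)$. Symmetry yields (4.3). The Gaussian Poincaré inequality $\mathbb V(L)\le\mathbb E\|\nabla L\|^2$ yields (4.4), because $\nabla\delta=\nabla^2F$ is symmetric.

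If $\operatorname{pen}$ is convex, then $0\preceq\nabla\delta\preceq I$, and (4.4) gives $\mathbb V(L)\le1-\mathbb E\{b^T\nabla\delta(G)b\}$. If this expectation were zero, $b^T\delta$ would be constant. That is impossible for $b\ne0$, since the finite convex function $R$ has a subgradient everywhere and hence $\delta$ maps onto $\mathbb R^d$. ∎

## Appendix 3: Proof of Proposition 2

The convex case follows from Proposition 1, with equality at $b=0$. For any penalty, comparison with $t=0$ gives $\|G-\delta(G)\|\le\|G\|$. Hence $\mathbb V(L)\le\sigma^2+\|b\|^2d\le q$. It remains to prove (4.5).

### A3.1 From one unstable matrix to a loss of order $q$

**Lemma 2.** *If a matrix $B$ of full row rank is unstable for $\rho$, then (4.5) holds. If $B$ is invertible, $\Sigma$ can be taken nonsingular. If $B$ has unit columns and $\rho(u)=O(u)$ as $u\to\infty$, all candidates can be given unit variance.*

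*Proof.* Let $M$ and $v$ be as in (4.6) for $B$. The function $M$ is continuous, and $0\le M(g)\le\|g\|^2/2$. By dominated convergence, there is $s_0>0$ such that

$$
\gamma:=\mathbb E\inf_{|s|\le s_0}M(G-sv)-\mathbb EM(G-v)>0.
$$

With $K$ diagonal copies of $B$, set

$$
V=\begin{pmatrix}B&&&v\\&\ddots&&\vdots\\&&B&v\\0&\cdots&0&\sqrt{\gamma K}\end{pmatrix},
$$

and partition the normal vector as $(G_1,\dots,G_K,G_0)$. Let $s$ be the coefficient of the last column. Minimizing $Q$ over the other coefficients leaves

$$
J(s)=\sum_{i=1}^KM(G_i-sv)+\tfrac12\big(G_0-\sqrt{\gamma K}\,s\big)^2+\rho(s).
$$

By the law of large numbers,

$$
J(1)/K=\mathbb EM(G-v)+\gamma/2+o_p(1),\qquad
\inf_{|s|\le s_0}J(s)/K\ge\mathbb EM(G-v)+\gamma+o_p(1).
$$

With probability tending to one, every minimizing sequence therefore eventually has $|s|>s_0$. The last coordinate of $G-\delta(G)$ then has absolute value at least $s_0\sqrt{\gamma K}-|G_0|$.

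The number of columns is linear in $K$. Other values of $q$ are reached by adding a bounded number of independent unit-variance candidates, for which $Q$ separates. This proves (4.5).

If $B$ is invertible, so is $V$. Rescaling the last column to unit length replaces $\rho(s)$ by $\rho(C\sqrt K s)$ for a constant $C$. Under the growth condition this adds only $O(\sqrt K)$ to $J(1)$, and the lower bound is unchanged. ∎

### A3.2 An invertible unstable matrix when $p>0$

Here $\rho$ is continuous. We first construct a scalar problem in which a shift lowers the expected minimum, and then realize it with finitely many candidates.

*Step 1: a pair of candidates.* A continuous nonconvex function is not midpoint convex. So there are $y_0$ and $x_0>0$ with

$$
\rho(y_0+x_0)+\rho(y_0-x_0)<2\rho(y_0).
$$

For a constant $C_1>0$, define

$$
f(g,x)=\inf_y\{\tfrac12(g-C_1y)^2+\rho(y+x)+\rho(y-x)\}.
$$

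This function is continuous, nonnegative and even in $x$, and $f(g,0)\le g^2/2$. As $C_1\to\infty$, $f(C_1y_0,0)\to2\rho(y_0)$, while $f(C_1y_0,x_0)\le\rho(y_0+x_0)+\rho(y_0-x_0)$. Fix $C_1$ so that $f(C_1y_0,x_0)<f(C_1y_0,0)$.

*Step 2: the scalar problem.* Let $\psi(u)=\mathbb E|\zeta+u|^p$, with $\zeta$ standard normal. This function is smooth and even, its derivative has polynomial growth, and $\psi(u)\ge|u|^p/2$. Also $\psi'(u)>0$ for $u>0$. Indeed, for $z>0$ the derivative of $\mathbb P(|\zeta+u|>z)$ is $\phi(z-u)-\phi(z+u)>0$, where $\phi$ is the normal density.

Fix $\mu>0$ so small that zero does not minimize $x\mapsto f(g,x)+\mu\psi(x)$ at $g=C_1y_0$. By continuity, the same holds for all nearby $g$.

For a standard normal $G'$, let $X^*$ be the largest minimizer of $f(G',x)+\mu\psi(x)$. Then $X^*\ge0$ and $\mathbb P(X^*>0)>0$. All moments of $X^*$ are finite, since $\mu (X^*)^p/2\le G'^2/2+\mu\psi(0)$.

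The map $s\mapsto\mathbb E\psi(X^*-s)$ has derivative $-\mathbb E\psi'(X^*)<0$ at zero. We may therefore fix $s>0$ such that

$$
e_1:=\mathbb E\{f(G',X^*)+\mu\psi(X^*-s)\}<e_0:=\mathbb E\min_x\{f(G',x)+\mu\psi(x)\}. \tag{A.3}
$$

*Step 3: the matrix.* For an integer $k$, define $a$ by $k\lambda a^p=\mu$. Parametrize $t\in\mathbb R^{k+2}$ bijectively, and define the invertible matrix $B$, by

$$
t=\big(y+x,\ y-x,\ a(z_1+x),\dots,a(z_k+x)\big),\qquad Bt=(C_1y,\ x/k,\ z_1,\dots,z_k).
$$

Write $G=(G',G'',\zeta_1,\dots,\zeta_k)$ and $\mathbf 1^*=(0,0,1,\dots,1)$. Let

$$
m_a(u)=\inf_z\{\tfrac12(u-z)^2+\rho(az)\},\qquad \bar m_a=m_a/(\lambda a^p).
$$

Minimizing over $y$ and the $z_l$ gives

$$
M(G-s\mathbf 1^*)=\inf_x\Big\{f(G',x)+\tfrac12(G''-x/k)^2+\frac{\mu}{k}\sum_{l=1}^k\bar m_a(\zeta_l+x-s)\Big\}. \tag{A.4}
$$

The function $m_a$ is even and nondecreasing in $|u|$. For $0<\eta<|u|$,

$$
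\min\{\eta^2/2,\ \rho(a|u|-a\eta)\}\le m_a(u)\le\min\{\rho(au),\ u^2/2\}.
$$

Hence $\bar m_a(u)\to|u|^p$ as $k\to\infty$. Using the first upper bound when $|au|\le1$ and the second otherwise also gives $\bar m_a(u)\le C(|u|^p+|u|^{p+2})$.

*Step 4: upper bound with the shift.* Insert $x=X^*$ in (A.4). Dominated convergence gives

$$
\limsup_k\mathbb EM(G-s\mathbf 1^*)\le e_1+\tfrac12.
$$

*Step 5: lower bound without the shift.* Fix $C_2,C_3>0$. By monotonicity, $\min\{\bar m_a(u),C_2\}\to\min(|u|^p,C_2)$ uniformly in $u$. The limit has bounded variation. The Glivenko–Cantelli theorem therefore gives, almost surely and uniformly in $x$,

$$
\frac1k\sum_l\min\{\bar m_a(\zeta_l+x),C_2\}\to\psi_{C_2}(x):=\mathbb E\min(|\zeta+x|^p,C_2).
$$

The function $\psi_{C_2}$ is nondecreasing in $|x|$. Treating $|x|\le C_3$ and $|x|>C_3$ separately in (A.4), with no shift, gives

$$
\liminf_kM(G)\ge\min\Big[\min_{|x|\le C_3}\{f(G',x)+\mu\psi_{C_2}(x)\}+\tfrac12G''^2,\ \ \mu\psi_{C_2}(C_3)\Big].
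$$

Let $C_2\to\infty$, using Dini's theorem, and then let $C_3\to\infty$. Fatou's lemma yields $\liminf_k\mathbb EM(G)\ge e_0+\tfrac12$.

By (A.3), $B$ is unstable for large $k$, and Lemma 2 applies.

### A3.3 The case $p=0$

Let $\rho_0(u)=\lambda1(u\ne0)$. Appendix 4 provides an unstable matrix $B$ for $\rho_0$. Using $B/a$ with penalty $\rho$ is the same as using $B$ with penalty $\rho(a\,\cdot)$. As $a\downarrow0$, this penalty decreases pointwise to $\rho_0$, so the corresponding $M$ decreases pointwise to that of $\rho_0$. By dominated convergence, $B/a$ is unstable for $\rho$ when $a$ is small. Lemma 2 completes the proof. ∎

## Appendix 4: Proof of Proposition 3

By concavity, $\rho$ is subadditive and has slope at most $\rho(1)$ on $[1,\infty)$. Moreover, $\rho(u)+\rho(u')-\rho(u+u')$ is nondecreasing in each of $u,u'\ge0$. Since $\rho$ is not linear on $[0,\infty)$, there is $u_0$ with

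$$
\eta:=2\rho(u_0)-\rho(2u_0)>0.
$$

By Lemma 2, it suffices to find an unstable matrix with unit columns.

Write $G=(\Gamma,\zeta)\in\mathbb R^k\times\mathbb R$. Fix $H>4u_0$ so large that

$$
\tfrac12(H/4-u_0)^2\ge\eta,\qquad \mathbb P(|\zeta|\le H/4)\ge\tfrac34,\qquad \tfrac12\mathbb E(\zeta-H)_+^2\le\eta/4.
$$

The columns will be taken from the spherical cap

$$
\mathcal C=\{c\in\mathbb R^{k+1}:\|c\|=1,\ c_{k+1}\ge H/\sqrt k\}.
$$

Let $m(u)=\min_{s\ge0}\{\tfrac12(u-s)^2+\rho(s)\}$, and let $\mathcal E$ be the event $0.9\sqrt k\le\|\Gamma\|\le1.1\sqrt k$. The complement of $\mathcal E$ has probability exponentially small in $k$.

*Lower bound without a shift.* Take any finite set of columns in $\mathcal C$ and any coefficients. Let $t_+$ and $t_-$ be the sums of the positive and negative parts of the coefficients. The penalty is at least $\rho(t_+)+\rho(t_-)$. The first $k$ coordinates contribute at least $\tfrac12(\|\Gamma\|-t_+-t_-)_+^2$ to $Q$. Since

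$$
\tfrac12(\|\Gamma\|-t_+-t_-)_+^2+\rho(t_++t_-)\ge m(\|\Gamma\|),
$$

we always have $Q\ge m(\|\Gamma\|)$.

On $\mathcal E\cap\{|\zeta|\le H/4\}$, and for large $k$, we claim that $Q\ge m(\|\Gamma\|)+\eta$. There are three cases.

1. If $\min(t_+,t_-)\ge u_0$, the penalty exceeds $\rho(t_++t_-)$ by at least $\eta$.
2. If $\min(t_+,t_-)<u_0$ and $\max(t_+,t_-)\ge\sqrt k/2$, the last fitted coordinate has absolute value at least $H/2-u_0$. That coordinate contributes at least $\tfrac12(H/4-u_0)^2\ge\eta$.
3. Otherwise $t_++t_-<\sqrt k/2+u_0$, so $Q\ge\tfrac12(0.4\sqrt k-u_0)^2$. For large $k$ this exceeds $m(\|\Gamma\|)+\eta$, because $m(\|\Gamma\|)\le\rho(1.1\sqrt k)=O(\sqrt k)$.

For large $k$, every finite subset of $\mathcal C$ therefore satisfies

$$
\mathbb EM(G)\ge\mathbb Em(\|\Gamma\|)+\eta/2. \tag{A.5}
$$

*Upper bound with a shift.* Take $v=(0,-3H)$, so that $G-v=(\Gamma,\zeta+3H)$. Let $s^*$ attain $m(\|\Gamma\|)$, and put $w=\max(\zeta+3H,2H)$.

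On $\mathcal E$ and for large $k$, we have $\sqrt k/2\le s^*\le1.1\sqrt k$, because $s^*\le\|\Gamma\|$ and $(\|\Gamma\|-s^*)^2\le2\rho(\|\Gamma\|)$. The point $(s^*\Gamma/\|\Gamma\|,w)$ is then a positive multiple of a single element of $\mathcal C$. Fitting this point with that one column gives

$$
\begin{aligned}
Q&=m(\|\Gamma\|)+\rho\big(\sqrt{s^{*2}+w^2}\big)-\rho(s^*)+\tfrac12(-\zeta-H)_+^2\\
&\le m(\|\Gamma\|)+\rho(1)w^2/\sqrt k+\tfrac12(-\zeta-H)_+^2.
\end{aligned}
$$

Off $\mathcal E$, use $t=0$. The expected value of the resulting criterion is at most $\mathbb Em(\|\Gamma\|)+\eta/4+o(1)$ as $k\to\infty$. Fix $k$ so large that this is below the right side of (A.5).

Finally, take increasing finite subsets of $\mathcal C$ that span $\mathbb R^{k+1}$ and have dense union. Replacing the chosen column by a nearby one, with the same coefficient, changes $Q$ continuously. Since $M(G-v)\le\|G-v\|^2/2$, the reverse Fatou lemma shows that a sufficiently large subset satisfies (4.6). ∎

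## Appendix 5: Proof of Proposition 4

If $\rho$ is not convex, compare the empty set with the candidates of Proposition 2.

Let $\rho$ be convex, so that $p\ge1$. Take $d=2$ and $b=(1,0)^T$. For $H\ge1$ and $a>0$, the smaller set has columns $(H,1)/a$ and $(-H,1)/a$. The larger set adds $2(H,1)/a$.

For either set, let $R_a(x)=\inf\{\operatorname{pen}(t):Vt=x\}$, and put $\alpha_\pm=(x_2\pm x_1/H)/2$. As $a\to0$,

$$
R_a(x)/(\lambda a^p)\to R_0(x)=c_*|\alpha_+|^p+|\alpha_-|^p.
$$

Here $c_*=1$ for the smaller set. For the larger set, $c_*=\min\{|u|^p+|u'|^p:u+2u'=1\}<1$.

We have $G-\delta(G)\in\partial R_a\{\delta(G)\}$ and $\delta(G)\to G$. Subgradients of pointwise convergent finite convex functions converge to the gradient of the limit wherever it exists (Rockafellar, 1970, Theorem 24.5). Thus $\{G-\delta(G)\}/(\lambda a^p)\to\nabla R_0(G)$ almost surely.

The subgradient inequality and $\|\delta(G)\|\le\|G\|$ give

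$$
\|G-\delta(G)\|\le\min\{\|G\|,\ 2\rho(a\|G\|+a)\}\le Ca^p(1+\|G\|)^{p+1},
$$

so second moments converge as well. Differentiating $R_0$ in $x_1$ and applying dominated convergence once more,

$$
\lim_{H\to\infty}\lim_{a\to0}\frac{H^2\,\mathbb V(L)}{(\lambda a^p)^2}=\frac{p^2}{4}(1-c_*)^2\,\mathbb E|G_2/2|^{2p-2}.
$$

This limit is zero for the smaller set and positive for the larger one. ∎

## Appendix 6: Proof of Proposition 5

*Step 1: the fit.* Define $R_N$ as in Appendix 2, and put $c(x)=\|x\|^2/2+R_N(x)$. Then $F_N(g)=\sup_x\{g^Tx-c(x)\}$. Choose $\Lambda\to\infty$ with $\mathbb EF_N(\kappa G)=o(\Lambda)$ and $\Lambda=o(N^{1/3})$.

The symmetric convex set $K=\{x:c(x)\le\Lambda\}$ has radius at most $\sqrt{2\Lambda}$. Since $\kappa g^Tx\le F_N(\kappa g)+c(x)$, its Gaussian width $\mathrm w(K)=\mathbb E\sup_KG^Tx$ is $O(\Lambda)$.

Let $\mathbf U$ be the standard normal matrix of the relevant coordinates of $U$ in the trial. Chevet's inequality and the matrix deviation inequality (Vershynin, 2018, Theorems 8.7.1 and 9.1.1) state that, given $n$,

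$$
\mathbb E\sup_K\|\mathbf Ux\|_3\le C\{\mathrm w(K)+n^{1/3}\operatorname{rad}(K)\},\qquad
\mathbb E\sup_K\big|\|\mathbf Ux\|_2-\sqrt n\|x\|\big|\le C\,\mathrm w(K).
$$

Also, $\sup_K|n^{-1}\sum_iS_iU_i^Tx|=O_p(\Lambda/\sqrt N)$.

Put $u_i=S_i(h+U_i^Tx)/\nu$ and $\mathcal K=\{(h,x):h^2/2+c(x)\le\Lambda\}$. As $\Lambda^3=o(N)$, these bounds give, uniformly on $\mathcal K$,

$$
\sum_i|u_i|^3=o_p(1),\qquad r(1-r)\sum_iu_i^2=h^2+\|x\|^2+o_p(1). \tag{A.6}
$$

Given all $(S_i,X_i)$, the vector $G_N$ is exactly $N(0,s_N^2I)$, where $s_N=1+O_p(N^{-1/2})$. Put $\widetilde G=G_N/s_N$. Then $\sup_K|x^T(G_N-\widetilde G)|=o_p(1)$.

The logistic log-likelihood has a bounded third derivative in the linear predictor. So, uniformly on $\mathcal K$, the penalized log-likelihood ratio equals

$$
hH_N-h^2/2+x^T\widetilde G-c(x)+o_p(1). \tag{A.7}
$$

On the boundary of $\mathcal K$, (A.7) is at most

$$
-(1-1/\kappa)\Lambda+\kappa H_N^2/2+F_N(\kappa\widetilde G)/\kappa+o_p(1),
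$$

which tends to $-\infty$ in probability. The exact criterion and its approximation are concave and vanish at the origin. Their near-maximizers therefore lie in $\mathcal K$ with probability tending to one. Strong concavity of the approximation gives $\widehat h=H_N+o_p(1)$ and $\|\widehat x-\delta_N(\widetilde G)\|=o_p(1)$.

*Step 2: the estimator.* By (A.6), $\max_i|u_i|=o_p(1)$ at the fit. Hence the Jacobian in $\theta$ converges to $A$, and

$$
\Psi_i(\theta^*,\widehat e_i)=\Psi_i(\theta^*,r)+\dot\Psi_iu_i+O(u_i^2).
$$

The remainders sum to $O_p(\Lambda)=o_p(\sqrt N)$. Since $\dot\Psi$ is bounded, symmetrization and the contraction principle give

$$
\sup_K\Big\|N^{-1}\sum_i\dot\Psi_iU_i^Tx-\mathbb E(\dot\Psi U^T)x\Big\|=O_p(\Lambda/\sqrt N)=o_p(1).
$$

The rows of $\mathbb E(\dot\Psi U^T)$ have bounded norm, by Bessel's inequality. The map $\delta_N$ is odd and 1-Lipschitz, so the Poincaré inequality shows that $\mathbb E(\dot\Psi U^T)\delta_N(\widetilde G)=O_p(1)$. Thus (A.2) remains valid, and

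$$
T_N=N^{-1/2}\sum_i\varphi^0_i-b^T\delta_N(\widetilde G)+o_p(1).
$$

Here $\varphi^0$ is the unit-variance influence function of the base estimator, and $b$ is a fixed sequence with $\|b\|\le1$. We express $\delta_N$ in the coordinates of $U$ and extend it by zero to directions that are not used.

*Step 3: the limit.* Set $X$ and $U$ to zero outside the trial. Define

$$
\varphi^{(k)}=\mathbb E(\varphi^0\mid S,X,U^{(1)},\dots,U^{(k)}),\qquad \chi=\varphi^0-\mathbb E(\varphi^0\mid S,X,U).
$$

By martingale convergence, $\varphi^0-\varphi^{(k)}-\chi\to0$ in $L^2$ as $k\to\infty$. For fixed $k$, three facts hold.

1. Given all $(S_i,X_i,U_i)$, the sum $N^{-1/2}\sum_i\chi_i$ is asymptotically $N(0,\mathbb E\chi^2)$, by the conditional Lindeberg theorem.
2. The sum $N^{-1/2}\sum_i\varphi_i^{(k)}$ and the first $k$ coordinates of $\widetilde G$ are asymptotically jointly normal, with covariances $b_1,\dots,b_k$.
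3. The remaining coordinates of $\widetilde G$ are exactly standard normal and independent of the quantities in fact 2.

The maps $\delta_N$ are all 1-Lipschitz. Letting $N\to\infty$ and then $k\to\infty$, we conclude that the bounded Lipschitz distance between the laws of $T_N$ and

$$
L_N=\sigma\varepsilon+b^T\{G-\delta_N(G)\}
$$

tends to zero. The part of $b^TG$ in unused directions can be absorbed into the first term, so each $L_N$ satisfies (4.3). Continuity of $\Phi$ completes the proof. ∎
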